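# ONE SHARED WEIGHT, NO GOOD PATH: A WORST-CASE EXPONENTIAL GAP BETWEEN CHOOSING NOISE LEVELS AND ANNEALING THE TARGET

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Consistency tuning builds a one-step generator by passing information up a chain of $N$ noise levels. If the levels share no weights, a good distribution of training levels (a training path) does this in polynomial time. We ask whether any path does so when weights are shared and features move. We study gradient updates on the squared loss, with targets computed from the current weights, for smooth networks whose tangent kernel lies between $I$ and $\kappa I$. (i) Take any data of finite variance in dimension at least $2N$ whose denoiser is inconsistent on every link above the first. We construct a network with one shared weight, initialised at the exact denoiser, on which every schedule of rates at most $1/\kappa$, adaptive or not, makes the generator's error exponentially large in $N$ before improving it by a prescribed small amount. (ii) For Gaussian data, with $\kappa$ and the smoothness polynomial in $N$, every deterministic rule for choosing such rates needs exponentially many updates on some network. (iii) Moving the *target* gradually from the clean image to the network's own output takes polynomially many updates on every network in the class that starts at the denoiser. (iv) For every $\kappa>1$ and dimension at least two, a fixed path whose gradient flow converges on all such networks from all initial weights has resistance exponential in $N$. The exponent is sharp as $\kappa\to1$.

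## 1 INTRODUCTION

A consistency model maps noise to an image in one pass (Song et al., 2023). Easy Consistency Tuning (ECT; Geng et al., 2025) obtains one from a pretrained diffusion model by regressing the output at each noise level on the network's own output at the level below. Only the lowest level is tied to the clean image, so the generator at the top depends on every pair of neighbouring levels, or **link**.

Anonymous (2026) asks how a fixed budget should be divided among the links, and calls this division the **training path**. The answer given there rests on a chain model in which each level has its own output. If link $j$ is trained at rate $\lambda_j$, the error is removed on the time scale of the **resistance** $R=\sum_j1/\lambda_j$, which is $N^2$ when a unit rate is divided equally among $N$ links. Recent convergence theorems for flow maps also move the outputs directly (Shen et al., 2026; Nath et al., 2026). In these models the path affects the speed, and a reasonable path is fast.

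A real network shares its weights between levels, and its features change during tuning. For ordinary regression, including diffusion training, neither is an obstacle as long as the network is smooth and its tangent kernel stays well conditioned (Oymak & Soltanolkotabi, 2019; Liu et al., 2022). One might therefore expect a well-chosen path, perhaps a curriculum or an adaptive sampler, to carry the conclusion of the chain model over to such networks.

We show that no path does. For the squared loss, one shared weight is enough to make every schedule of small gradient updates drive the generator exponentially far from the data before improving it (Theorem 1). The network is smooth and well conditioned, can represent the solution exactly, and starts at the exact diffusion model.

The obstacle disappears when the target is allowed to change. Target-Annealed Tuning (TAT) regresses on a mixture of the clean image and the usual target, and gradually removes the clean image. It converges in polynomially many updates on every smooth, well-conditioned network that starts at the denoiser, including those of the lower bound (Theorem 2). Gradual transitions from a diffusion objective are already used in practice. Our results identify a guarantee that such a transition provides and that no choice of noise levels can provide.

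Our contributions, all for the squared loss, are as follows.

1. **Lower bound.** Under a dimension condition and a non-degeneracy condition on the data, we prove exponential blow-up on a single network for all schedules with rates at most $1/\kappa$. For each deterministic rule, we also prove an exponential worst-case lower bound on the number of updates (Theorem 1).
2. **Upper bound.** TAT, with the same bound on its rates, has polynomial cost (Theorem 2). The two results give an exponential separation already for Gaussian data (Corollary 4).
3. **Fixed paths.** Under gradient flow, a fixed path that converges from every initialisation on all smooth networks of a given condition number $\kappa>1$ has exponential resistance (Theorem 3).

The lower bounds use networks that we construct. They do not assert that a particular image architecture diverges.

## 2 PRELIMINARIES AND RELATED WORK

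**Noise levels and links.** Let $x_0\sim\rho$ on $\mathbb R^d$, with $B^2=\mathbb E|x_0|^2\in(0,\infty)$, and let $z$ be independent standard Gaussian noise. Fix levels $0=t_0<t_1<\dots<t_N=T'$ with $N\ge2$. Let $X_j=x_0+t_jz$ have distribution $\rho_j$. The output at level $j$ is a function $f_j\in L^2(\rho_j;\mathbb R^d)$, and $f_0(x)=x$. Link $j$ joins levels $j$ and $j-1$. Put

$$D_j(x)=\mathbb E[x_0\mid X_j=x],\qquad (P_jg)(x)=\mathbb E[g(X_{j-1})\mid X_j=x].$$

The denoiser $D=(D_1,\dots,D_N)$ is the exact pretrained diffusion model, and $\|D_j\|\le B$. Each $P_j$ is a contraction in $L^2$ that preserves constants and means.

**Consistency tuning.** Link $j$ carries the loss $\frac12\mathbb E|f_j(X_j)-\operatorname{sg}f_{j-1}(X_{j-1})|^2$, where sg is the stop-gradient. Its gradient with respect to $f_j$ is the **residual**

$$r_j=f_j-P_jf_{j-1}.$$

All residuals vanish exactly at the **consistent solution** $f^\circ_j=P_j\cdots P_1f_0$. We measure a generator by the Wasserstein distance

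$$\operatorname{Err}(f)=W_2\big((f_N)_\#\rho_N,\rho\big),$$

which involves no mismatch of the starting distribution. It satisfies $|\operatorname{Err}(f)-\operatorname{Err}(f')|\le\|f_N-f'_N\|$. The number $\operatorname{Err}(f^\circ)$ is the discretisation error of the chosen levels.

**Networks.** Fix closed subspaces $H_j\subset L^2(\rho_j;\mathbb R^d)$ that contain $D_j$ and the constants, with $P_jH_{j-1}\subset H_j$ for $j\ge2$. One may take all of $L^2$. The smallest choice has $\dim H_j\le d+j$. A network is a differentiable map $F$ from a Hilbert space of weights to $H=\bigoplus_jH_j$. We write $J(\theta)$ for its Jacobian and $K=JJ^*$ for its tangent kernel. An update with rates $\lambda_{j,k}\ge0$ is

$$\theta_{k+1}=\theta_k-J(\theta_k)^*\big(\lambda_{1,k}r_1,\dots,\lambda_{N,k}r_N\big),\tag{1}$$

with the residuals evaluated at $F(\theta_k)$. A rate combines the learning rate, the link's loss weight and its share of the draws. A **schedule** is any sequence of rates. The chain model of Anonymous (2026) corresponds to $K=I$, fixed rates and continuous time.

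**Convergence of stop-gradient training.** Shen et al. (2026) and Nath et al. (2026) solve the functional semi-gradient flow of several flow-map losses and prove its convergence. Nath et al. also show that finite steps can diverge because the continuous-time target contains an unbounded derivative. Our operators are bounded, and Theorem 1 holds for arbitrarily small steps.

**Temporal-difference learning.** Update (1) is temporal-difference (TD) learning on a chain. Tsitsiklis & Van Roy (1997) gave a one-parameter spiral on which nonlinear TD diverges. Brandfonbrener & Bruna (2020) extended it to update matrices with a non-real eigenvalue, using rank-deficient kernels. They also proved convergence when the condition number is below a reversibility coefficient. These are the closest earlier results, and both fix the sampling distribution. Here the kernel has full rank, the chain has real spectrum, and one network defeats all schedules at once.

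Positive results for nonlinear TD cover nearly linear networks (Agazzi & Lu, 2019; Cai et al., 2019), regularised mean-field dynamics (Settai et al., 2026) and delayed target networks (Fellows et al., 2023). ECT, like Song & Dhariwal (2024), computes its target from the current weights, and this is the case we study.

**Annealing.** ECT shrinks the gap between paired levels in stages, and AlphaFlow (Zhang et al., 2025) anneals from flow matching to MeanFlow. Raising a discount factor gradually is known in reinforcement learning (François-Lavet et al., 2015), with guarantees for stabilising control systems (Perdomo et al., 2021). TAT applies this known idea. Our contribution is the guarantee for moving features and its separation from all training paths.

## 3 TARGET-ANNEALED TUNING

TAT keeps the levels and their pairing, and replaces the target of link $j$ by

$$\gamma\,\operatorname{sg}f_{j-1}(X_{j-1})+(1-\gamma)\,x_0 .$$

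At $\gamma=0$ this gives the diffusion loss, which the pretrained model already minimises. At $\gamma=1$ it gives consistency tuning. It needs no teacher, no second copy of the weights and no extra network evaluation.

> **Algorithm 1** Target-Annealed Tuning (TAT)
>
> **Input:** pretrained weights $\theta_0$, kernel bound $\kappa$, annealing length $S$.
>
> **Init:** $\lambda_j=(N+1-j)/(\kappa N)$ for $j=1,\dots,N$.
>
> **for** $k=0,1,2,\dots$
>
> $\quad\gamma_k=\min\{1,k/S\}$
>
> $\quad\mathcal L(\theta)=\sum_j\frac{\lambda_j}2\,\mathbb E\big|f_j(X_j)-\gamma_k\operatorname{sg}f_{j-1}(X_{j-1})-(1-\gamma_k)x_0\big|^2$, where $f=F(\theta)$
>
> $\quad\theta_{k+1}=\theta_k-\nabla\mathcal L(\theta_k)$

## 4 THEORY OF TRAINING PATHS WITH SHARED WEIGHTS

**Assumptions.** For $\kappa\ge1$ and $\beta>0$, we call a network **$(\kappa,\beta)$-regular** if, for all $\theta$ and $\theta'$,

- **(A1)** $I\preceq K(\theta)\preceq\kappa I$ on $H$;
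- **(A2)** $\|J(\theta)-J(\theta')\|\le\beta\|\theta-\theta'\|$.

The kernel may move anywhere within these bounds. We write $r_j^0=D_j-P_jD_{j-1}$, for $j\ge2$, for the residuals of the pretrained model. Its first residual $r_1^0$ is zero. The proofs are in Appendix A.

**Theorem 1 (No schedule avoids an exponential cost).** *There are absolute constants $c,C>0$ with the following property. Let $d\ge2N$ and $0<\nu\le\min_{j\ge2}\|r_j^0\|$, and put*

$$\kappa=CN^3B/\nu,\qquad\beta=CN^5B^2/\nu^3 .$$

*Consider the updates (1) with rates in $[0,1/\kappa]$.*

*(i) There is a $(\kappa,\beta)$-regular network*

$$F(v,u)=D+v+h(u),\qquad v\in H,\quad u\in\mathbb R,\tag{2}$$

*with $F(\theta_0)=D$ at $\theta_0=0$, such that for every schedule and every $k$,*

$$\operatorname{Err}(F(\theta_k))<\operatorname{Err}(D)-\nu\quad\Longrightarrow\quad\max_{l<k}\operatorname{Err}(F(\theta_l))\ge c\nu e^N .$$

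*(ii) Take any deterministic rule that chooses the rates from the weights, outputs and Jacobians seen so far, and that may know $\rho$, $\kappa$ and $\beta$. There is a $(\kappa,\beta)$-regular network of the form (2), with $F(\theta_0)=D$, on which*

$$\operatorname{Err}(F(\theta_k))\ge\min\{\operatorname{Err}(D)-\nu,\ c\nu e^N\}\qquad\text{for all }k\le c\,e^N/\sqrt\kappa .$$

In (2), the weights $v_j$ are the private outputs of the chain model, and $u$ is the only shared weight. Part (i) holds for every sequence of rates. It therefore covers curricula, random draws of levels, gradient clipping, and adaptive samplers that know the whole network.

The proof builds a curve $h$ along which every link that still matters pushes $u$ forward. The schedule then controls little more than the speed along the curve. Each upper level chases its target around a growing spiral, whilst the lowest moving level reduces its own error. As $u$ advances, the levels are released one at a time, and the errors above them grow by a factor $e$ per level. The top link cannot receive appreciable training until the curve has been traversed.

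**Theorem 2 (Annealing the target has polynomial cost).** *Let $F$ be $(\kappa,\beta)$-regular and let $\epsilon>0$. Put $\tau=1/(\kappa N)$ and $s_0=\tau/(48\beta)$, and assume $\|F(\theta_0)-D\|\le s_0$. Run TAT with an integer*

$$S\ge480\,\kappa^2\beta B\,N^{7/2}.$$

*Then, for every $k\ge S+5\kappa N\max\{0,\log(1/(\beta\epsilon))\}$,*

$$\|F(\theta_k)-f^\circ\|\le\epsilon,\qquad\text{and hence}\qquad\operatorname{Err}(F(\theta_k))\le\operatorname{Err}(f^\circ)+\epsilon .$$

*This remains true if each update is perturbed by an arbitrary vector of norm at most $\frac\tau8\min\{s_0,\epsilon/\sqrt\kappa\}$.*

For each $\gamma$, training contracts towards a solution $f^\gamma$ within a radius $s_0$, and TAT moves $f^\gamma$ slowly enough for the network to stay within that radius. Setting $\gamma=1$ at once instead leaves the network far from its solution, which Theorem 1 exploits. Theorem 2 asks only a second moment of the data, and uses no Lipschitz constant of the flow map. If one-sample gradients have polynomially bounded variance along the run, Chebyshev's inequality and a union bound show that polynomial minibatches meet its tolerance with probability $0.99$ over any polynomial number of updates.

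The condition number in Theorem 1 grows with $N$. For fixed paths, an exponential cost appears for every $\kappa>1$. Consider the gradient flow $\dot\theta=-J^*(\lambda_1r_1,\dots,\lambda_Nr_N)$, with $\lambda_j>0$ and $\sum_j\lambda_j\le1$. We call the path **$\kappa$-safe** if $F(\theta)\to f^\circ$ from all initial weights, on all networks that are $(\kappa,\beta)$-regular for some $\beta$.

**Theorem 3 (A safe path has exponential resistance).** *Let $d\ge2$, $\kappa>1$ and $\mu=(\kappa-1)/(\kappa+1)$.*

*(i) Every $\kappa$-safe path has*

$$R=\sum_{j=1}^N\frac1{\lambda_j}\ \ge\ \exp\Big(\frac{\mu^2N}2-2\Big).$$

*(ii) If $0<q<\sqrt{1-\mu^2}$, the path $\lambda_j=q^{j-1}/N$ is $\kappa$-safe and has $R\le N^2q^{-N}$.*

The two exponents, $\mu^2/2$ and $-\frac12\log(1-\mu^2)$, agree to leading order as $\kappa\to1$. Anonymous (2026) counts $N=585$ links for ECT below $T'=5$. Equal rates then give $R=342{,}225$, whereas a path that is safe for $\kappa=2$ needs $R>10^{13}$.

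## 5 A WORKED EXAMPLE

**Corollary 4 (An exponential separation for Gaussian data).** *Let $\rho=\mathcal N(0,I_d)$, $d=2N$ and $t_j=j/N$, with $N$ sufficiently large. There are $\kappa,\beta\le N^{O(1)}$ such that the following hold for $(\kappa,\beta)$-regular networks initialised at $D$.*

*(i) On every such network, TAT reaches $\operatorname{Err}/\sqrt d\le1/N$ within $N^{O(1)}$ updates.*

*(ii) For every deterministic rule of Theorem 1(ii), with rates at most $1/\kappa$, there is such a network on which $\operatorname{Err}/\sqrt d\ge1/4$ for the first $e^N/N^{O(1)}$ updates.*

*Proof.* Here $B=\sqrt d$ and $D_j(x)=x/(1+t_j^2)$. The operator $P_j$ multiplies linear maps by $(1+t_jt_{j-1})/(1+t_j^2)$. Hence $\operatorname{Err}(D)=(1-2^{-1/2})\sqrt d>0.29\sqrt d$ and, for $j\ge2$,

$$\|r_j^0\|=\frac{\sqrt d\;t_{j-1}}{N(1+t_{j-1}^2)\sqrt{1+t_j^2}}\ge\frac{\sqrt d}{3N^2}.$$

Theorem 1 with $\nu=\sqrt d/(3N^2)$ gives (ii). The vector $f_N^\circ(X_N)$ is a centred isotropic Gaussian with standard deviation

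$$\prod_j\cos(\arctan t_j-\arctan t_{j-1})\in\Big[1-\frac1{2N},\,1\Big].$$

So $\operatorname{Err}(f^\circ)\le\sqrt d/(2N)$, and Theorem 2 with $\epsilon=\sqrt d/(2N)$ gives (i). □

## 6 CONCLUSION

Without shared weights, choosing where to train is enough to make consistency tuning efficient. For the squared loss on smooth, well-conditioned networks, it is not enough in the worst case, even if the choice adapts during training. Annealing the target from the diffusion loss gives a polynomial guarantee on the same networks with the same bound on the rates.

The lower bounds concern exact gradients, a fixed pairing of levels, and targets computed from the current weights. They do not cover ECT's unsquared loss, Adam-type optimisers, changing gaps or delayed targets. The upper bound assumes a kernel of full rank on $H$, and we have not optimised its polynomial. We report no experiments, and whether image architectures exhibit the mechanism of Theorem 1 is open.

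## A PROOFS

**Relation to earlier results.** The idea that a TD update can push a parameter outwards along a spiral is due to Tsitsiklis & Van Roy (1997). Theorem 1 adds a curve on which the links push forward separately, the release of one level at a time, and a start from the exact denoiser. Its part (ii) uses the standard resisting-oracle method. Theorem 2 is a continuation argument. Its inequality (7) is a finite-chain form of the positivity behind linear TD, and a discrete analogue of an integration by parts in Shen et al. (2026). The integral over frequencies in Theorem 3 is inspired by Bode-type limits for strings of vehicles (Seiler et al., 2004). Its test vector uses the characteristic function of the walker's travel time from Anonymous (2026).

### A.1 Proof of Theorem 1

Below, $C$ denotes absolute constants that may change between occurrences. They do not depend on three further absolute constants, which are chosen in order: $c_1\le1/8$ small, then $C_2\ge1$ large, then $C_3$ large. Put

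$$\delta=\frac\nu{16},\qquad\vartheta=\frac{c_1\nu}{NB},\qquad\Gamma^2=\frac{C_2N}\vartheta,\qquad w=\Gamma^{-2},\qquad a(\sigma)=\delta e^{\sigma-1}.$$

Because $\nu\le2B$ and $N\ge2$, we have $w\le\vartheta\le c_1$. We take the constant in the theorem so large that $\kappa\ge C_3N\Gamma^2$.

**Step 1: Coordinates.** Write $f_j=D_j+b_j+g_j$, where $b_j\in\mathbb R^d$ is constant and $g_j$ has mean zero, and put $b_0=g_0=0$. Then

$$r_j=(b_j-b_{j-1})+(r_j^0+g_j-P_jg_{j-1}),$$

and the two brackets are orthogonal. The squared $W_2$ distance is the squared distance of the means plus the squared $W_2$ distance of the centred distributions. Hence

$$\operatorname{Err}(f)\ge\max\{|b_N|,\ \operatorname{Err}(D)-\|g_N\|\}.\tag{3}$$

Choose mutually orthogonal planes in $\mathbb R^d$, numbered $n=2,\dots,N$. Identify each with $\mathbb C$, with the real inner product. Let $\alpha_n$ be the component of $b_n$ in plane $n$. For $n<N$, let $\psi_n$ be the component of $b_{n+1}$ in plane $n$.

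**Step 2: A curve on which the links push forward.** For $\sigma\ge1$, let

$$A_n(\sigma)=\begin{cases}a(\sigma),&\sigma\le n-1,\\ a(2n-2-\sigma),&n-1\le\sigma\le n+1,\\ a(n-3),&\sigma\ge n+1.\end{cases}$$

With $\Omega=120$, define $Q^0(\sigma)\in H$ by its components

$$\alpha_n(\sigma)=A_n(\sigma)e^{i\Omega\min\{\sigma,n\}},\qquad\psi_n(\sigma)=-i\,\alpha_n(\min\{\sigma,n\}),\qquad g_j=-\frac{32\delta^2\,r_j^0}{\|r_j^0\|^2}\quad(j\ge2).$$

All other components, including all of level 1, are zero. Note that $\|g_j\|\le2\delta$. For $-1\le\sigma\le1$, put $Q^0(\sigma)=\sigma Q^0(1)$. The curve is continuous, and it is smooth between integers. A dot denotes $d/d\sigma$, and $\|Q_j^0\|,\|\dot Q_j^0\|\le Ca$.

Levels below $j$ have no component in plane $j$. At $f=D+Q^0(\sigma)$, the push of link $j\ge2$ along the curve is therefore

$$-\langle\dot Q_j^0,r_j\rangle=-\langle\dot\alpha_j,\alpha_j\rangle-\langle\dot\psi_{j-1},\psi_{j-1}-\alpha_{j-1}\rangle-\langle\dot g_j,\ r_j^0+g_j-P_jg_{j-1}\rangle,\tag{4}$$

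where the middle term is absent for $j=2$. We claim that (4) is at least $e^{-8}a^2$ for every non-integer $\sigma\in(-1,j+1)$.

- If $\sigma<1$, the three terms are at least $-\delta^2$, $-2\delta^2$ and $32\delta^2-8\delta^2$. Their sum exceeds $a^2$.
- If $1<\sigma<j-1$, the first term is $-a^2$ and the last is zero. Also $\alpha_{j-1}=i\psi_{j-1}$ and $\dot\psi_{j-1}=(\pm1+i\Omega)\psi_{j-1}$. The middle term is therefore at least $(\Omega-1)A_{j-1}^2\ge119e^{-4}a^2>2a^2$.
- If $j-1<\sigma<j+1$, only the first term remains. It equals $A_j^2\ge e^{-8}a^2$.

**Step 3: The network.** For $0\le\sigma\le N+\frac12$, let $Q(\sigma)$ be the average of $Q^0$ over $[\sigma-w,\sigma+w]$. Then $Q(0)=0$, and $\|Q_j\|,\|\dot Q_j\|\le Ca$. The derivative $\dot Q_j$ is Lipschitz, with $\|\ddot Q_j\|\le Ca/w$ almost everywhere.

Relate $u$ to $\sigma$ by $a(\sigma)=a(0)+\Gamma u$. Put $h(u)=Q(\sigma)$, and continue $h$ affinely, with matching derivative, beyond both ends. Since $d\sigma/du=\Gamma/a$,

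$$L:=\sup\|h'\|\le C\sqrt N\,\Gamma,\qquad\operatorname{Lip}(h')\le C\sqrt N\,\Gamma^4/\delta .$$

The network (2) has $K=I+h'h'^*$. For large $C_3$ we have $1+25L^2\le\kappa$, so it is $(\kappa,\beta)$-regular with the stated parameters.

Whilst $0\le\sigma\le N+\frac12$, update (1) reads

$$v_j^+=v_j-\lambda_jr_j,\qquad e^{\sigma^+-\sigma}=1+\frac{\Gamma^2}{a^2}\sum_j\lambda_jp_j,\qquad p_j:=-\langle\dot Q_j(\sigma),r_j\rangle .\tag{5}$$

Under these updates, level 1 never moves, and levels below $n$ never acquire a component in plane $n$.

Call link $j\ge2$ **active** if $\sigma\le j+1-w$, **fading** if $|\sigma-j-1|<w$, and **released** otherwise. At most one link is fading at a time, and a released link has $p_j=0$.

Fix a schedule. Let $k_*\le\infty$ be the first $k$ with $\sigma_k\ge N+\frac14$. We prove by induction that, for each finite $k\le k_*$, the first $k$ updates satisfy:

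- **(a)** every update that decreases $\sigma$ begins and ends in the same fading interval;
- **(b)** the rates that any one link receives whilst active sum to at most $\vartheta$.

Assume (a) and (b) for some $k<k_*$, and write $a=a(\sigma_k)$. By (a), we have $\sigma_k\ge0$, all earlier values of $a$ are at most $2a$, and a link that is active now has always been active. Steps 4 to 6 treat the next update.

**Step 4: Active links still push forward.** We use an elementary bound. If $x_0=0$ and $x^+=(1-\lambda)x-\lambda y$, with $0\le\lambda\le1$ and $\|y\|\le M$ at every step, then $\|x\|\le M\min\{1,\sum\lambda\}$.

Let $\ell_j$ be the sum of the rates that link $j$ has received. Applying the bound to the components of $v$ in (5) gives, in turn:

- the component of $v_n$ in plane $n$ has size at most $Ca\min\{1,\ell_n\}$;
- the component of $v_{n+1}$ in plane $n$ has size at most $Ca\min\{1,\ell_{n+1}\}$;
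- the mean-zero part of $v_j$ has norm at most $3Bj\min\{1,\ell_j\}$.

The last bound follows by induction on $j$, because its forcing term has norm at most $2B+4\delta+3B(j-1)\le3Bj$. For an active link, it is at most $3BN\vartheta=48c_1\delta$.

Let link $j$ be active. Its push $p_j$ is the average of $-\langle\dot Q_j^0(\sigma'),r_j\rangle$ over $|\sigma'-\sigma_k|\le w$, and it involves only the coordinates in (4). The middle term of (4) occurs only if $\sigma_k<j-1+w$, and then link $j-1$ is active too. The last term occurs only if $\sigma_k<1+w$, and then all links $2,\dots,N$ are active.

Every coordinate that occurs is therefore within $C(c_1+w)a$ of its value at $D+Q^0(\sigma')$. For small $c_1$, Step 2 gives

$$p_j\ge e^{-9}a^2\qquad\text{for every active link.}\tag{6}$$

The same bounds give $|p_j|\le Ca^2$ for every link. Here the term containing $r_j^0$ is at most $32\delta^2$, by the choice of $g_j$. For large $C_3$ it follows that $\Gamma^2a^{-2}\sum_j\lambda_j|p_j|\le1/5$. Thus $|\sigma^+-\sigma|\le1/4$.

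**Step 5: A fading link pushes back only a little.** Suppose that link $j$ is fading, so that $j\le N-1$. Let $y$, $\xi$ and $\phi(u)$ be the components of $b_j$, $v_j$ and $h_j(u)$ along the unit vector $e^{i\Omega j}$ of plane $j$. Then $y=\xi+\phi(u)$.

For $\sigma\ge j+\frac12$, the function $\phi$ is nonincreasing, and it is the only component of $h_j$ that moves. Let $\bar\phi$ be its value at $\sigma=j+1-w$. Then $\bar\phi\ge e^{-5}a$, and $\phi$ never falls more than $Cwa$ below $\bar\phi$ after that point. By (6),

$$u^+-u\ge\lambda_j|\phi'(u)|\,y,\qquad-\xi^+=(1-\lambda_j)(-\xi)+\lambda_j\phi(u).$$

When the link first became fading, (b) and Step 4 gave $|\xi|\le C\vartheta a<\bar\phi$. Since $\phi<\bar\phi$ in the fading interval, the second relation preserves $-\xi<\bar\phi$.

If $y\ge0$, then $\sigma$ does not decrease. If $y\le0$, then

$$y^+=(1-\lambda_j)y+\phi(u^+)-\phi(u)\le\big(1-\lambda_j(1+L^2)\big)y\le0 .$$

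In this case $\phi(u^+)\le-\xi^+<\bar\phi$, and so $\sigma^+>j+1-w$. This proves (a) for the next update.

It also shows that once $y\le0$, this persists for as long as the link is fading. Let $k_0,\dots,k_1-1$ be the updates so far at which link $j$ is fading and $y\le0$. Then

$$\sum_{l=k_0}^{k_1-1}\lambda_{j,l}|y_l|=\xi_{k_1}-\xi_{k_0}\le\bar\phi-\phi(u_{k_1})\le Cwa .$$

Because $|p_j|\le Ca|y|$, the negative terms that link $j$ contributes to the formula for $e^{\sigma^+-\sigma}$ in (5) have total size at most $C\Gamma^2w=C$.

**Step 6: Closing the induction.** For $s,s'\in[0,1/5]$ we have $\log(1+s-s')\ge s/2-2s'$. Apply this to (5) and sum over the updates $0,\dots,k$. There are fewer than $N$ fading intervals, so (6) and Step 5 give

$$\frac{e^{-9}\Gamma^2}2\sum_{l\le k}\ \sum_{j\text{ active at }l}\lambda_{j,l}\ \le\ \sigma_{k+1}+CN\ \le\ CN .$$

Since $\Gamma^2=C_2N/\vartheta$, a large $C_2$ gives (b). The induction is complete.

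**Step 7: Part (i).** Link $N$ is active at every $k\le k_*$, because $\sigma_k\le N+\frac12$. Step 4 gives $\|g_N\|\le2\delta+48c_1\delta\le\nu$. By (3),

$$\operatorname{Err}(F(\theta_k))\ge\operatorname{Err}(D)-\nu\qquad(k\le k_*).$$

A larger improvement can therefore occur only after a finite $k_*$. At $k_*$ we have $N+\frac14\le\sigma\le N+\frac12$. The component $y$ of $b_N$ along $e^{i\Omega N}$ in plane $N$ then satisfies

$$y_{k_*}\ge a(N-3)-C\vartheta\,a(N+\tfrac12)\ge\tfrac12\delta e^{N-4}.$$

By (3), the error at $k_*$ is at least this large. This proves (i).

**Step 8: Part (ii).** Run the rule on the network above. If $k_*=\infty$, Step 7 proves the claim. Otherwise $u_{k_*}$ exceeds all earlier values of $u$. We now modify $h$ only ahead of the current iterate, which changes nothing that the rule has seen.

For $u\ge u_{k_*}$, the only component of $h$ that moves is the component $\phi$ of $h_N$ along $e^{i\Omega N}$. It satisfies $-L\le\phi'\le-e^{-4}\Gamma\le-1$, for large $C_2$. Whilst $y>0$, an update advances $u$ by $\Delta=\lambda_N|\phi'(u)|y\ge0$. It lowers $y$ by

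$$m=\lambda_Ny+\phi(u)-\phi(u+\Delta)\le2L\Delta .$$

If $\Delta<\delta$, leave $h$ unchanged. If $\Delta\ge\delta$, add to $\phi$ a function that equals $0$ up to $u$, equals $m$ from $u+\Delta$ onwards, and has a symmetric tent as its derivative in between. The update then leaves $y$ unchanged. The derivative of $\phi$ at both ends is also unchanged.

The tents lie on intervals with disjoint interiors. Each has height at most $4L$ and slope at most $8L/\delta$. The final network therefore has $\|h'\|\le5L$ and is still $(\kappa,\beta)$-regular.

On this network $y$ falls by at most $2L\delta$ per update. It stays at least $y_{k_*}/2$ for a further $\lfloor y_{k_*}/(4L\delta)\rfloor$ updates, and $y_{k_*}/(4L\delta)\ge ce^N/\sqrt\kappa$. Together with (3) and Step 7, this proves (ii). □

### A.2 Proof of Theorem 2

**The moving solution.** For $\gamma\in[0,1]$, define $f_0^\gamma=f_0$ and

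$$f_j^\gamma=\gamma P_jf_{j-1}^\gamma+(1-\gamma)D_j .$$

This family equals $D$ at $\gamma=0$ and $f^\circ$ at $\gamma=1$. By induction, $\|f_j^\gamma\|\le B$. Subtracting the recursions for $\gamma$ and $\gamma'$ gives $\|f_j^{\gamma'}-f_j^\gamma\|\le2Bj|\gamma'-\gamma|$. Hence

$$\|f^{\gamma_{k+1}}-f^{\gamma_k}\|\le2BN^{3/2}/S\le\tau s_0/5 .$$

**Positivity.** Let $e=F(\theta)-f^\gamma$, with $e_0=0$. Put $m_j=(N+1-j)/N$ and $(Ae)_j=m_j(e_j-\gamma P_je_{j-1})$, so that $\|A\|\le2$. With a perturbation $\zeta$, the update of TAT is

$$\theta^+-\theta=-\kappa^{-1}J^*Ae+\zeta .$$

Since $\gamma P_j$ is a contraction,

$$2\langle e_j,\ e_j-\gamma P_je_{j-1}\rangle\ge\|e_j\|^2-\|e_{j-1}\|^2+\|e_j-\gamma P_je_{j-1}\|^2 .$$

Multiply by $m_j$ and sum. Using $m_j-m_{j+1}=1/N$, $m_{N+1}=0$ and $m_j\ge m_j^2$, we obtain

$$2\langle e,Ae\rangle\ge\|e\|^2/N+\|Ae\|^2 .\tag{7}$$

**A norm that follows the kernel.** For $y\in H$, put

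$$|y|_\theta=\langle y,K(\theta)^{-1}y\rangle^{1/2}=\min\{\|x\|:J(\theta)x=y\}.$$

By (A1), $\|y\|/\sqrt\kappa\le|y|_\theta\le\|y\|$. If $x$ attains the minimum, then $y=J(\theta')x+(J(\theta)-J(\theta'))x$. By (A2),

$$|y|_{\theta'}\le(1+\beta\|\theta'-\theta\|)\,|y|_\theta .\tag{8}$$

**One update.** Suppose that $|e|_\theta\le s\le s_0$ and $\|\zeta\|\le\tau s/8$. By (7) and $K\preceq\kappa I$,

$$|e-\kappa^{-1}KAe|_\theta^2=|e|_\theta^2-\frac2\kappa\langle e,Ae\rangle+\frac1{\kappa^2}\langle Ae,KAe\rangle\le(1-\tau)|e|_\theta^2 .$$

Also $\|\theta^+-\theta\|\le2s+\|\zeta\|\le3s$, so $\beta\|\theta^+-\theta\|\le\tau/16$. Taylor's formula gives

$$F(\theta^+)-f^\gamma=(e-\kappa^{-1}KAe)+J\zeta+\mathrm{rem},\qquad\|\mathrm{rem}\|\le\frac\beta2\|\theta^+-\theta\|^2\le\frac{3\tau s}{32}.$$

Using (8) and $|J\zeta|_\theta\le\|\zeta\|$, we conclude that

$$|F(\theta^+)-f^\gamma|_{\theta^+}\le\Big(1+\frac\tau{16}\Big)\Big(1-\frac\tau2+\frac\tau8\Big)s+\frac{3\tau s}{32}\le\Big(1-\frac\tau5\Big)s .\tag{9}$$

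**Conclusion.** Whilst $k<S$, inequality (9) with $s=s_0$ gains $\tau s_0/5$, and the change of $\gamma$ loses at most that much. By induction, $|F(\theta_k)-f^{\gamma_k}|_{\theta_k}\le s_0$ for all $k\le S$.

After update $S$ the solution is fixed. With $s_1=\min\{s_0,\epsilon/\sqrt\kappa\}$, inequality (9) gives

$$|F(\theta_k)-f^\circ|_{\theta_k}\le\max\{s_1,\ e^{-\tau(k-S)/5}s_0\}.$$

Multiplying by $\sqrt\kappa$ and using $\sqrt\kappa\,s_0\le1/\beta$ proves the theorem. □

### A.3 Proof of Theorem 3

Let $e=F(\theta)-f^\circ$ and $\Lambda=\operatorname{diag}(\lambda_j)$. Put $(Ze)_j=P_je_{j-1}$, with $e_0=0$, and $A=\Lambda(I-Z)$. The outputs follow $\dot e=-KAe$, where a dot now denotes the derivative in training time.

**Part (i): safety bounds a resolvent.** Identify a plane in $\mathbb R^d$ with $\mathbb C$. Errors that are constants in this plane form a copy of $\mathbb C^N$ in $H$, on which $(Ap)_j=\lambda_j(p_j-p_{j-1})$. We claim that a $\kappa$-safe path satisfies

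$$\|(i\omega+A)p\|\ge\mu\omega\|p\|\qquad(\omega>0,\ p\in\mathbb C^N).\tag{10}$$

Suppose that (10) fails, and put $g=Ap$. The real angle between $-ip$ and $g$ is then acute, with sine below $\mu$. Hence there is $\omega'>0$ with $\|i\omega'p+g\|\le\mu\|g\|$.

Put $\omega_0=(\kappa+1)\omega'/2$ and $y=-i\omega_0p-g$. Then

$$\Big\|y-\frac{\kappa-1}2g\Big\|\le\frac{\kappa-1}2\|g\|,\qquad\text{that is,}\qquad\|y\|^2\le(\kappa-1)\langle y,g\rangle .$$

The eigenvalues of $A$ on $\mathbb C^N$ are real, so $y\ne0$ and $\langle y,g\rangle>0$. Define

$$b=\frac y{\sqrt{\langle y,g\rangle}},\qquad n=\frac{\omega_0}{\langle b,g\rangle},\qquad h(u)=\frac in\,e^{inu}b .$$

Since $h'(u)=-e^{inu}b$ and $\|b\|^2\le\kappa-1$, the network $F(v,u)=f^\circ+v+h(u)$ is $(\kappa,n\|b\|)$-regular.

Its flow is $\dot v=-Ae$ and $\dot u=-\langle h',Ae\rangle$. Using $b\langle b,g\rangle=y$, direct substitution shows that this flow has the solution

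$$u(t)=\langle b,g\rangle t,\qquad e(t)=\exp(i\omega_0t)\,p .$$

The error never decays, which contradicts safety. This proves (10).

**Part (i): the resolvent bound forces a large resistance.** Put $s=\omega^2$ and

$$\varphi_j=\prod_{k\le j}\frac{\lambda_k}{\lambda_k+i\omega},\qquad T_j(s)=\sum_{k\le j}\log\Big(1+\frac s{\lambda_k^2}\Big),\qquad p_j=T_j\varphi_j .$$

Then $|\varphi_j|^2=e^{-T_j}$. With $\Delta_j=T_j-T_{j-1}$, we have

$$((i\omega+A)p)_j=\lambda_j\varphi_{j-1}\Delta_j,\qquad\lambda_j^2=\frac s{e^{\Delta_j}-1}.$$

Because $\Delta^2\le(e^\Delta-1)(1-e^{-\Delta})$, the squared modulus of this coordinate is at most $s(e^{-T_{j-1}}-e^{-T_j})$. Summing and applying (10) gives

$$\mu^2\sum_jT_j^2e^{-T_j}\le1-e^{-T_N}\le\min\{1,sR^2\}.\tag{11}$$

Integrate (11) against $ds/s$ over $(0,1]$. The right side gives $1+2\log R$. On the left, $T_j$ is concave with $T_j(0)=0$, so $ds/s\ge dT_j/T_j$. Also $T_j(1)\ge j\log2$, because every $\lambda_k\le1$. Hence

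$$\sum_j\int_0^1T_j^2e^{-T_j}\frac{ds}s\ \ge\ \sum_j\int_0^{j\log2}Te^{-T}dT\ =\ \sum_j\big(1-(1+j\log2)2^{-j}\big)\ \ge\ N-3 .$$

Therefore $2\log R\ge\mu^2(N-3)-1\ge\mu^2N-4$, which proves (i).

**Part (ii).** From $(K-I)(\kappa I-K)\succeq0$ we get $\|Kg\|^2+\kappa\|g\|^2\le(\kappa+1)\langle g,Kg\rangle$ for every $g\in H$. This gives Kantorovich's inequality

$$\sqrt{1-\mu^2}\,\|g\|\,\|Kg\|\le\langle g,Kg\rangle .$$

For the geometric path, $A=(I-qZ)\Lambda$, and $\|Z\|\le1$. With $g=\Lambda e$,

$$\frac12\frac d{dt}\langle e,\Lambda e\rangle=-\langle Kg,\ g-qZg\rangle\le-\Big(1-\frac q{\sqrt{1-\mu^2}}\Big)\langle g,Kg\rangle .$$

Since $\langle g,Kg\rangle\ge\lambda_N\langle e,\Lambda e\rangle$, the error tends to zero exponentially, and the path is $\kappa$-safe. Finally, $R=N\sum_jq^{1-j}\le N^2q^{-N}$. □
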